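\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\D}{\mathbb D}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\err}{\mathrm{err}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\AD}[1]{\textup{(AD$_{#1}$)}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Jensen gaps and the approximate decomposition principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu and Wang showed that a law-invariant functional on the simple random variables in an interval is a Jensen gap, $\E[f(X)]-f(\E[X])$, if it splits exactly into a within-group and a between-group term over every two-group partition. We prove a quantitative version in every finite dimension. Let $\rho$ be a real-valued law-invariant functional on the simple random vectors in a $d$-dimensional convex set. Suppose that $\rho$ vanishes on constants and that the splitting holds up to $\epsilon$ for all partitions into at most $k\ge2$ groups. Then a single Jensen gap approximates $\rho$ within
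$\epsilon(\lceil\log_k n\rceil+80\lceil\log_k(d+1)\rceil)$
at every $n$-valued random vector, for all $n$. No continuity, measurability or sign condition is needed. The coefficient of $\log_k n$ cannot be lowered. In the worst case over domains, the order $\epsilon(1+\log_k(nd))$ is optimal jointly in $k\ge2$, $n\ge2$ and $d\ge1$. For $\epsilon=0$, the characterization holds on every convex set, and for nonnegative functionals one fixed nontrivial two-group partition suffices.

\medskip\noindent\textbf{Keywords}: Jensen gap, decomposition principle, Hyers--Ulam stability, Bregman information, expander graphs
\end{abstract}

\section{Introduction}

Let $\D$ be a convex subset of a real vector space. Each function $f:\D\to\R$ generates a \emph{Jensen gap}
\[
J_f(X)=\E[f(X)]-f(\E[X])
\]
on the random vectors $X$ that take finitely many values in $\D$. Scalar examples are the variance and the mean log deviation of incomes \citep{Sh80}. Vector arguments occur in clustering \citep{BMDG05}, in the measurement of segregation \citep{Ch26}, and in the cost of acquiring information \citep{Zh20}.

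In these applications it is useful that $\rho=J_f$ obeys the \emph{decomposition principle}
\begin{equation}\label{eq:DP}
\rho(X)=\E[\rho(X\mid\G)]+\rho(\E[X\mid\G]).
\end{equation}
Here $\G$ is generated by a finite partition into groups, and $\rho(X\mid\G)$ is the value of $\rho$ at the conditional law of $X$. For an index that is not a Jensen gap, the two sides of \eqref{eq:DP} may differ by a residual. We ask how far an index can be from all Jensen gaps if its residual is uniformly small.

The closest work is \citet{HW26}, who treat a zero residual in dimension one. Their Theorem~1 says that, when $\D$ is an interval, a law-invariant functional is a Jensen gap if and only if \eqref{eq:DP} holds for all two-group partitions. Their Theorem~2 adds that nonnegativity corresponds to a convex generator. The proof rests on an exact functional equation for two-point laws and gives no error estimate. Some loss is unavoidable when the residual is not zero. For instance, Shannon entropy has a residual of at most one bit on two-group partitions, yet its distance to every Jensen gap is infinite.

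We determine the worst-case loss up to absolute constants. Suppose that $\D$ has dimension at most $d$, that $\rho$ is law-invariant and vanishes on constants, and that the residual is at most $\epsilon$ in absolute value on partitions into at most $k$ groups. Theorem~\ref{thm:main} provides one generator $f$ such that
\begin{equation}\label{eq:intro}
|\rho(X)-J_f(X)|\le\epsilon\bigl(\lceil\log_k n\rceil+80\lceil\log_k(d+1)\rceil\bigr)
\end{equation}
whenever $X$ takes at most $n$ values. The case $d=1$, $k=2$, $\epsilon=0$ is the main theorem of Hu and Wang. We then show that the coefficient of $\log_k n$ is exact, and that the worst error over domains and functionals has order $\epsilon(1+\log_k(nd))$ for all $k,n\ge2$ and $d\ge1$. The dimension term is needed even for two-valued $X$ and continuous nonnegative $\rho$.

We also strengthen the exact characterization. It holds on every convex set, of any dimension. For a nonnegative law-invariant functional, it is enough to impose \eqref{eq:DP} for a single event of probability strictly between $0$ and $1$.

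Section~\ref{s:approx} sets up the conditions and a dual description of the distance to Jensen gaps. Section~\ref{s:main} contains the stability theorem and the exact characterizations. Section~\ref{s:opt} gives the lower bounds and describes domains on which the dimension term disappears. Section~\ref{s:general} treats arbitrary $\sigma$-algebras and integrable random vectors, and Section~\ref{s:concl} concludes. The proofs are in the appendices.

\textbf{Related technical results in the literature.}
Two-point Jensen gaps with a fixed weight were characterized by \citet{Ol21}. His 2022 theorem for varying weights is the tool used by \citet{HW26}. On a probability simplex, \citet[Lemma~2]{Zh20} obtains a generator from the exact identity \eqref{eq:DP} by evaluating the functional at laws on the vertices. The first half of our Theorem~\ref{thm:exact} is a modest extension of these results. Our main contribution is the two-sided estimate for $\epsilon>0$.

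\citet{Sz95} proved the stability of the related cocycle equation on amenable semigroups. For approximately affine functions on a $d$-dimensional convex set, the worst-case stability constant has order $\log d$ \citep{La99}. Approximately linear functionals admit dimension-free bounds on spaces of nontrivial type \citep{Ka78}, but not on $\ell^1$ \citep{Ka78,Ri79}. These last results concern a given function whose two-point Jensen gaps are small, whereas we have to find the function. Our upper bound uses sampling in the manner of Maurey's empirical method, together with Auerbach's maximal-volume argument. Our lower bound composes Ribe's functional with the inverse of the gradient of an expander graph. Ribe's construction was combined with a second extension, for a different problem, by \citet{CCCFG21}.

\textbf{Notation.}
The probability space $(\Omega,\mathcal F,\p)$ is atomless, and $\D$ is a nonempty convex subset of a real vector space. Its dimension is that of its affine hull. We write $\X_s(\D)$ for the simple (finitely-valued) random vectors in $\D$, and $\cP=\cP_\infty$ for the set of their laws. The laws with at most $n$ atoms form the set $\cP_n$. The mean of a law $\mu$ is $m(\mu)$, and $\delta_x$ is the point mass at $x$. For a given integer $k\ge2$, we put $\ell(r)=\lceil\log_k r\rceil$, so that $\ell(rs)\le\ell(r)+\ell(s)$. Finally, $t^\pm=\max(\pm t,0)$, and $\#U$ is the cardinality of $U$.

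\section{Approximate decomposition and its properties}\label{s:approx}

\subsection{The conditions}

We consider the following conditions on $\rho:\X_s(\D)\to\R$. The first four, with their labels, come from \citet{HW26}. In the last one, $k\ge2$ is an integer and $\epsilon\ge0$.
\begin{enumerate}[leftmargin=5em]
\item[(LI)] Law invariance: $\rho(X)$ depends only on the law of $X$.
\item[(C)] Constancy: $\rho$ vanishes on constants.
\item[(N)] Nonnegativity: $\rho\ge0$.
\item[(BD)] Binary decomposition: \eqref{eq:DP} holds for all $X$ and all $\G=\sigma(A)$, $A\in\mathcal F$.
\item[\AD{k,\epsilon}] Approximate decomposition: the two sides of \eqref{eq:DP} differ by at most $\epsilon$ for all $X$ and all $\G$ generated by a partition into at most $k$ events.
\end{enumerate}

Under (LI), we regard $\rho$ as a function on $\cP$. The \emph{residual} of a mixture of laws $\mu_1,\dots,\mu_r$ with probability weights $w_1,\dots,w_r$ is
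\begin{equation}\label{eq:res}
\rho\Bigl(\sum_{i=1}^r w_i\mu_i\Bigr)-\sum_{i=1}^r w_i\rho(\mu_i)-\rho\Bigl(\sum_{i=1}^r w_i\delta_{m(\mu_i)}\Bigr).
\end{equation}
On an atomless space, all weights and conditional laws can be realized. Hence \AD{k,\epsilon} says that \eqref{eq:res} lies in $[-\epsilon,\epsilon]$ whenever $r\le k$. Condition (BD) is \AD{2,0}. Every Jensen gap has zero residual for all $r$.

Condition (C) is only a normalization. Taking $X$ constant in \AD{k,\epsilon} gives $|\rho(\delta_x)|\le\epsilon$. Therefore $\mu\mapsto\rho(\mu)-\rho(\delta_{m(\mu)})$ is within $\epsilon$ of $\rho$ and satisfies (C) and \AD{k,2\epsilon}. When $\epsilon=0$, (C) is automatic.

\subsection{Mixtures with many components}

The last term of \eqref{eq:res} cancels when we compare mixtures whose components have the same means. The next definition makes use of this.

\begin{definition}
A \emph{balanced pair} $P=(\alpha,\beta)$ consists of two finitely supported nonnegative measures on $\D$ with the same total mass $|P|$ and the same first moment. We set
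\[
G(P)=|P|\bigl(\rho(\alpha/|P|)-\rho(\beta/|P|)\bigr),\qquad G(0,0)=0.
\]
\end{definition}

Balanced pairs form a convex cone on which $G$ is positively homogeneous. We have $G(\alpha,\alpha)=0$, and (C) gives $G(\mu,\delta_{m(\mu)})=\rho(\mu)$ for $\mu\in\cP$.

\begin{lemma}\label{le:mix}
Assume (LI), (C) and \AD{k,\epsilon}, and let $r\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu_1,\dots,\mu_r\in\cP$ have a common mean, then, for all probability weights,
$|\rho(\sum_i w_i\mu_i)-\sum_i w_i\rho(\mu_i)|\le\epsilon\ell(r)$.
\item For balanced pairs $P_1,\dots,P_r$,
$|G(\sum_iP_i)-\sum_iG(P_i)|\le2\epsilon\ell(r)\sum_i|P_i|$.
\item The residual \eqref{eq:res} has absolute value at most $2\epsilon\ell(r)$.
\end{enumerate}
\end{lemma}

\subsection{A dual criterion}

A \emph{random law} means a random element of $\cP$ with finitely many possible values. Expectations involving random laws are thus finite sums, and $\rho$ need not be measurable.

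\begin{definition}
Two random laws $\xi$ and $\xi'$ are \emph{matched} if the measures $\E[\xi]$ and $\E[\xi']$ coincide and the random vectors $m(\xi)$ and $m(\xi')$ have the same law.
\end{definition}

Matched random laws satisfy
\begin{equation}\label{eq:match}
\E[J_f(\xi)]=\E[J_f(\xi')]\quad\text{for every }f.
\end{equation}
They are the only obstruction to approximation by a Jensen gap.

\begin{lemma}\label{le:dual}
Assume (LI) and (C), and let $B\in[0,\infty)$ and $n\in\{2,3,\dots,\infty\}$. If $|\E[\rho(\xi)]-\E[\rho(\xi')]|\le B$ for all matched random laws in $\cP_n$, then there is $f:\D\to\R$ with $|\rho-J_f|\le B$ on $\cP_n$.
\end{lemma}

Lemmas~\ref{le:mix} and~\ref{le:dual} are proved in Appendix~\ref{app:approx}.

\section{Stable characterization of Jensen gaps}\label{s:main}

Our main result is the following. The generator in it does not depend on $n$.

\begin{theorem}\label{thm:main}
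Let $\D$ have dimension at most $d$, where $1\le d<\infty$. If $\rho:\X_s(\D)\to\R$ satisfies (LI), (C) and \AD{k,\epsilon}, then there is $f:\D\to\R$ such that
\[
|\rho(X)-J_f(X)|\le\epsilon\bigl(\lceil\log_k n\rceil+80\lceil\log_k(d+1)\rceil\bigr)
\]
for every $n\ge1$ and every $X\in\X_s(\D)$ with at most $n$ values. If $\rho$ also satisfies (N), the same holds with a convex $f$ and with $160$ in place of $80$.
\end{theorem}

By Lemma~\ref{le:dual}, the task is to compare two matched random laws. Lemma~\ref{le:mix}(iii) does so with an error that is logarithmic in the number of their possible values, and that number cannot be bounded in terms of $n$ and $d$. We therefore work with a sample of fixed size $M$. This replaces the given random laws by ones that are concentrated near the overall mean.

\begin{lemma}\label{le:sample}
Assume (LI), (C) and \AD{k,\epsilon}. Let $n$ and $M$ be positive integers, and let $\xi,\xi'$ be matched random laws in $\cP_n$. Let $\bar Y$ be the average of $M$ independent random vectors with law $\E[\xi]$. There are matched random laws $\eta,\eta'$ in $\cP_{nM}$ such that $\E[\eta]$ is the law of $\bar Y$ and
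\[
|\E[\rho(\xi)]-\E[\rho(\xi')]|\le|\E[\rho(\eta)]-\E[\rho(\eta')]|+4\epsilon\bigl(\ell(M)+\ell(nM)\bigr).
\]
\end{lemma}

Near a simplex, an approximate generator can be written down explicitly.

\begin{lemma}\label{le:local}
Assume (LI), (C) and \AD{k,\epsilon}. Let $v_0,\dots,v_r\in\D$ be affinely independent, with affine hull $H$ and barycentric coordinates $b_0,\dots,b_r:H\to\R$. Put $\kappa=\sum_{j=0}^r b_j^+$. There is $g:\D\cap H\to\R$ such that
\[
|\rho(\nu)-J_g(\nu)|\le2\epsilon\bigl(\ell(N+1)+2\bigr)\Bigl(1+\int\kappa\dd\nu\Bigr)
\]
for all $N\ge1$ and all $\nu\in\cP_N$ supported in $H$.
\end{lemma}

For a suitable simplex, $M=d^2$ samples give $\E[\kappa(\bar Y)]\le2$. This is the origin of the term $\log_k d$ in Theorem~\ref{thm:main}.

We next reduce the number of partitions that must be examined. For nonnegative functionals, one is enough.

\begin{proposition}\label{pr:one}
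Fix an event $A$ with $p=\min\{\p(A),\p(A^c)\}>0$. Suppose that $\rho:\X_s(\D)\to\R$ satisfies (LI), (C) and (N), and that the two sides of \eqref{eq:DP} differ by at most $\epsilon$ for $\G=\sigma(A)$ and all $X$. Then $\rho$ satisfies \AD{2,2\epsilon/p}.
\end{proposition}

In finite dimension, Theorem~\ref{thm:main} therefore applies to such functionals. For $\epsilon=0$, no restriction on the dimension is needed, and we obtain an extension of Theorems~1 and~2 of \citet{HW26}.

\begin{theorem}\label{thm:exact}
Let $\D$ be any nonempty convex set and $\rho:\X_s(\D)\to\R$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item (LI) and (BD) hold;
\item $\rho=J_f$ for some $f:\D\to\R$.
\end{enumerate}
For any fixed event $A$ with $0<\p(A)<1$, the following are also equivalent:
\begin{enumerate}[resume*]
\item (LI) and (N) hold, and \eqref{eq:DP} holds for $\G=\sigma(A)$ and all $X$;
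\item $\rho=J_f$ for some convex $f:\D\to\R$.
\end{enumerate}
\end{theorem}

The results of this section are proved in Appendix~\ref{app:main}.

\begin{remark}
Without (N), one event need not suffice. Let $\D=\R$, $\p(A)=1/2$, and $\rho=\psi\circ\var$, where $\psi:\R\to\R$ is additive but not linear. Then \eqref{eq:DP} holds for $\sigma(A)$. If $\mu$ has mean $0$ and variance $1$, then $\rho(t\mu+(1-t)\delta_0)=\psi(t)$. For a Jensen gap, this expression would be linear in $t\in[0,1]$.
\end{remark}

\section{Identifying the optimal order of the error}\label{s:opt}

Write $\err_n(\rho,f)=\sup_{\mu\in\cP_n}|\rho(\mu)-J_f(\mu)|$. By scaling, it suffices to consider $\epsilon=1$. Both terms in \eqref{eq:intro} are necessary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $d_0$ such that the following hold for every $k\ge2$.
\begin{enumerate}[label=(\roman*)]
\item On $\D=[-1,1]$, the Shannon entropy $\rho$ in base $k$ satisfies (LI), (C), (N) and \AD{k,1}. For every $f$ and every integer $r\ge1$,
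\[
\err_{2r}(\rho,f)+\err_2(\rho,f)\ge\log_k r.
\]
\item For every $d\ge d_0$, there are a $d$-dimensional polytope $\D$ and a functional $\rho$, continuous under weak convergence of laws and satisfying (LI), (C), (N) and \AD{k,1}, such that
\[
\err_2(\rho,f)\ge\tfrac1{200}\log_k d\quad\text{for every }f:\D\to\R.
\]
\end{enumerate}
\end{theorem}

By (i), no estimate of the form $\err_n(\rho,f)\le a\log_k n+b$ for all $n$ can hold in general with $a<1$. To combine the two bounds, let $K(k,n,d)$ be the supremum of $\inf_f\err_n(\rho,f)$ over all convex $\D$ of dimension at most $d$ and all $\rho$ satisfying (LI), (C) and \AD{k,1}.

\begin{theorem}\label{thm:order}
There is an absolute constant $c>0$ such that, for all integers $k,n\ge2$ and $d\ge1$,
\[
c\bigl(1+\log_k(nd)\bigr)\le K(k,n,d)\le81\bigl(1+\log_k(nd)\bigr).
\]
\end{theorem}

Thus, for fixed $n$, the worst-case error stays bounded as $d\to\infty$ exactly when the number $k$ of groups grows at least like a positive power of $d$. In the exact theory, by contrast, all $k\ge2$ give the same condition.

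Particular domains can behave better than the worst case. Suppose that $\D$ is a simplex, and let $\sigma_x$ be the law on its vertices with mean $x$. Take the generator $f(x)=-\rho(\sigma_x)$ of \citet{Zh20}. For $\mu=\sum_iw_i\delta_{x_i}$, the difference $J_f(\mu)-\rho(\mu)$ is the residual of the mixture $\sum_iw_i\sigma_{x_i}$. Lemma~\ref{le:mix}(iii) then gives $\err_n(\rho,f)\le2\epsilon\ell(n)$ in every dimension. The dimension term also disappears on Euclidean balls, in analogy with the theorem of \citet{Ka78}.

\begin{proposition}\label{pr:ball}
Let $\D$ be the closed unit ball of a normed space. Suppose that there are $T,\gamma>0$ such that, for every $M$, the average $\bar Y$ of any $M$ independent and identically distributed simple random vectors in $\D$ satisfies
\begin{equation}\label{eq:type}
\E\|\bar Y-\E[\bar Y]\|\le TM^{-\gamma}.
\end{equation}
If $\rho$ satisfies (LI), (C) and \AD{2,\epsilon}, then there is $f$ with $\err_n(\rho,f)\le C\epsilon\lceil\log_2n\rceil$ for all $n$, where $C$ depends only on $T$ and $\gamma$.
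\end{proposition}

Condition \eqref{eq:type} holds in Hilbert spaces with $T=1$ and $\gamma=1/2$. By symmetrization, it holds in every space of Rademacher type greater than one, including $L^q$ for $1<q<\infty$. The proofs for this section are in Appendix~\ref{app:opt}.

\section{Extensions to arbitrary sigma-algebras}\label{s:general}

When the residual is controlled on all finite partitions, neither $n$ nor $d$ enters the bound.

\begin{proposition}\label{pr:finite}
Let $\D$ be any nonempty convex set. If $\rho:\X_s(\D)\to\R$ satisfies (LI), (C) and \AD{k,\epsilon} for every $k$, then $|\rho-J_f|\le2\epsilon$ for some $f$. If (N) also holds, then $|\rho-J_f|\le4\epsilon$ for some convex $f$.
\end{proposition}

Now let $\D\subseteq\R^d$ be open and convex, and let $\X_1(\D)$ be the set of integrable random vectors in $\D$. As in \citet[Section~6]{HW26}, we consider law-invariant functionals that are measurable functions of the law, with respect to the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(U)$ for Borel sets $U$. Then $\rho(X\mid\G)$ is defined for every $\G$ through a regular conditional law. For $a,b\in[0,\infty]$, write $a\approx_\epsilon b$ if $a\le b+\epsilon$ and $b\le a+\epsilon$.

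\begin{theorem}\label{thm:general}
Let $\D\subseteq\R^d$ be open and convex. Suppose that $\rho:\X_1(\D)\to[0,\infty]$ satisfies (LI) and (C), is measurable in the above sense, and is finite on $\X_s(\D)$. Suppose also that
\[
\rho(X)\approx_\epsilon\E[\rho(X\mid\G)]+\rho(\E[X\mid\G])
\]
for all $X\in\X_1(\D)$ and all sub-$\sigma$-algebras $\G\subseteq\mathcal F$. Then there is a convex $f:\D\to\R$ with $\rho(X)\approx_{5\epsilon}J_f(X)$ for all $X\in\X_1(\D)$.
\end{theorem}

Both results are proved in Appendix~\ref{app:general}.

\begin{remark}
\citet[Proposition~4]{HW26} reach integrable random variables through two continuity conditions, which they retain when passing to arbitrary $\sigma$-algebras in their Section~6.2. Theorem~\ref{thm:general} with $\epsilon=0$ shows that both are redundant there. They cannot both be dropped under (BD) alone. Indeed, the mass of the nonatomic part of the law satisfies (LI), (BD) and (N), and it is not a Jensen gap, since it is nonzero but vanishes on simple random variables.
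\end{remark}

\section{Conclusion}\label{s:concl}

On simple random vectors in a finite-dimensional convex set, law invariance and the decomposition principle characterize Jensen gaps in a stable way. A residual of $\epsilon$ on partitions into at most $k$ groups leads to a worst-case error of order $\epsilon(1+\log_k(nd))$. We have not determined the best coefficient of $\log_k d$, nor the dependence on $d$ for individual domains such as the cube.

\appendix

\section{Proofs of results in Section~\ref{s:approx}}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{le:mix}]
Suppose that a function $F$ on a convex set satisfies
\[
\Bigl|F\Bigl(\sum_{i=1}^rw_iz_i\Bigr)-\sum_{i=1}^rw_iF(z_i)\Bigr|\le a
\]
for all convex combinations with $r\le k$. Then the left side is at most $ja$ for $r\le k^j$. This follows by induction on $j$, after dividing the indices into at most $k$ groups of size at most $k^{j-1}$.

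For (i), apply this to $\rho$ on the laws with a given mean. By (C), we may take $a=\epsilon$. For (ii), apply it to $G$ on the balanced pairs of mass one, and use homogeneity. Here we may take $a=2\epsilon$, because the residuals \eqref{eq:res} of the first and of the second components have the same last term. Statement (iii) is (ii) for $P_i=w_i(\mu_i,\delta_{m(\mu_i)})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:dual}]
Put $z_\mu=\mu-\delta_{m(\mu)}$. We claim that, for $\mu_i\in\cP_n$ and real $\lambda_i$,
\begin{equation}\label{eq:cycle}
\sum_i\lambda_iz_{\mu_i}=0\quad\Longrightarrow\quad\Bigl|\sum_i\lambda_i\rho(\mu_i)\Bigr|\le B\sum_i|\lambda_i|.
\end{equation}
We may assume $\sum_i|\lambda_i|=1$. Draw the index $i$ with probability $|\lambda_i|$. Let $(\xi,\xi')$ be $(\mu_i,\delta_{m(\mu_i)})$ if $\lambda_i>0$ and $(\delta_{m(\mu_i)},\mu_i)$ otherwise. These random laws are matched, and $\E[\rho(\xi)]-\E[\rho(\xi')]=\sum_i\lambda_i\rho(\mu_i)$ by (C). This proves \eqref{eq:cycle}.

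On the linear span $W$ of $\{z_\mu:\mu\in\cP_n\}$, define
\[
\Phi(z)=\inf\Bigl\{\sum_i\bigl(\lambda_i\rho(\mu_i)+B|\lambda_i|\bigr):z=\sum_i\lambda_iz_{\mu_i},\ \mu_i\in\cP_n\Bigr\}.
\]
By \eqref{eq:cycle}, every representation of $0$ has nonnegative cost. Appending a fixed representation of $-z$ shows that $\Phi(z)>-\infty$. Thus $\Phi$ is real-valued and sublinear, and the Hahn--Banach theorem gives a linear functional $\Lambda\le\Phi$ on $W$. Extend $\Lambda$ linearly to all finitely supported signed measures on $\D$, and set $f(x)=\Lambda(\delta_x)$. For $\mu\in\cP_n$, we obtain $\pm J_f(\mu)=\Lambda(\pm z_\mu)\le\pm\rho(\mu)+B$.
\end{proof}

\section{Proofs of results in Section~\ref{s:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{le:sample}]
Put $\bar\mu=\E[\xi]$, and let $\xi_1,\dots,\xi_M$ be independent copies of $\xi$. Given their values, the probability measures on $\D^M$ with marginals $\xi_1,\dots,\xi_M$ form a polytope. On the product of the supports, this polytope is defined by nonnegativity and at most $nM$ linear equations. Each of its vertices therefore has at most $nM$ atoms. The product measure is a convex combination of the vertices, so we can choose a random vertex $\pi$ with
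\[
\E[\pi\mid\xi_1,\dots,\xi_M]=\xi_1\otimes\dots\otimes\xi_M.
\]
Then $\pi$ has finitely many possible values, and $\E[\pi]=\bar\mu^{\otimes M}$ by independence.

For $y\in\D^M$, let $\gamma_y=M^{-1}\sum_i\delta_{y_i}$, and define $\eta=\sum_y\pi(y)\delta_{m(\gamma_y)}\in\cP_{nM}$. The measure $\E[\eta]$ is the law of $\bar Y$, and $m(\eta)=M^{-1}\sum_im(\xi_i)$. Hence $\eta$ is matched with the random law $\eta'$ constructed in the same way from $\xi'$.

Since $\pi$ has marginals $\xi_i$,
\[
\frac1M\sum_{i=1}^M\xi_i=\sum_y\pi(y)\gamma_y.
\]
Applying Lemma~\ref{le:mix}(iii) to both mixtures shows that
\[
\frac1M\sum_i\rho(\xi_i)+\rho\Bigl(\frac1M\sum_i\delta_{m(\xi_i)}\Bigr)-\sum_y\pi(y)\rho(\gamma_y)-\rho(\eta)
\]
has absolute value at most $2\epsilon(\ell(M)+\ell(nM))$. The expectation of the second term depends only on the law of $m(\xi)$, and that of the third only on $\bar\mu$. Both are unchanged when $\xi$ is replaced by $\xi'$. Taking expectations and subtracting proves the lemma.
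\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:local}]
For $x\in\D\cap H$, define
\[
s_x^\pm=\sum_{j=0}^rb_j(x)^\pm\delta_{v_j},\qquad P_x=(\delta_x+s_x^-,\,s_x^+),\qquad g(x)=G(P_x).
\]
The pair $P_x$ is balanced and has mass $\kappa(x)$. Let $\nu=\sum_{i=1}^Np_i\delta_{x_i}$, with $x_i\in\D\cap H$, have mean $m$. Since the $b_j$ are affine,
\[
\sum_ip_is_{x_i}^+-s_m^+=\sum_ip_is_{x_i}^--s_m^-.
\]
Call this measure $\tau$. It is nonnegative because $t\mapsto t^+$ is convex. We have
\[
\sum_{i=1}^Np_iP_{x_i}+(\delta_m,\delta_m)=P_m+(\nu,\delta_m)+(\tau,\tau).
\]
Both sides have mass $1+\int\kappa\dd\nu$. The values of $G$ at the $N+1$ pairs on the left add up to $\int g\dd\nu$. Its values at the three pairs on the right add up to $g(m)+\rho(\nu)$. Now apply Lemma~\ref{le:mix}(ii) to each side and use $\ell(3)\le2$.
\end{proof}

To obtain convex generators, we use the convex envelope, a standard device going back to \citet{HU52}.

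\begin{lemma}\label{le:env}
If $J_f\ge-B$ on $\cP$, then there is a convex $\hat f:\D\to\R$ with $|J_f-J_{\hat f}|\le B$ on $\cP$.
\end{lemma}

\begin{proof}
The function $\hat f(x)=\inf\{\int f\dd\mu:\mu\in\cP,\ m(\mu)=x\}$ is convex and satisfies $0\le f-\hat f\le B$. Hence $|J_{f-\hat f}|\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=\ell(d+1)\ge1$. We first show that all matched random laws $\xi,\xi'$ in $\cP_{d+1}$ satisfy
\begin{equation}\label{eq:80}
|\E[\rho(\xi)]-\E[\rho(\xi')]|\le80\epsilon L.
\end{equation}
Let $S$ be the finite support of $\bar\mu=\E[\xi]$. Let $H$ be its affine hull, of dimension $r\le d$. If $r=0$, both expectations vanish, so assume $r\ge1$.

Set $v_0=m(\bar\mu)$. Choose $v_1,\dots,v_r\in S$ to maximize the volume in $H$ of the simplex with vertices $v_0,\dots,v_r$. The maximum is positive, since the vectors $x-v_0$, $x\in S$, span $H-v_0$. Replacing $v_j$ by $x$ multiplies the volume by $|b_j(x)|$. Therefore, for $1\le j\le r$,
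\[
|b_j|\le1\text{ on }S,\qquad\int b_j\dd\bar\mu=b_j(v_0)=0.
\]

Apply Lemma~\ref{le:sample} with $n=d+1$ and $M=d^2$. For $j\ge1$, the variable $b_j(\bar Y)$ is an average of $M$ independent centered variables bounded by $1$, so $\E|b_j(\bar Y)|\le1/d$. Since $b_0^+\le1+\sum_{j\ge1}b_j^-$, we have $\kappa\le1+\sum_{j\ge1}|b_j|$. It follows that
\[
\E\Bigl[\int\kappa\dd\eta\Bigr]=\E\Bigl[\int\kappa\dd\eta'\Bigr]=\E[\kappa(\bar Y)]\le2.
\]
The laws $\eta,\eta'$ are supported in $H$ and have at most $N=(d+1)d^2$ atoms, and $\ell(N+1)\le3L$. Lemma~\ref{le:local} gives a function $g$ with
\[
\E|\rho(\eta)-J_g(\eta)|\le6\epsilon(3L+2)\le30\epsilon L,
\]
and the same bound holds for $\eta'$. By \eqref{eq:match}, $|\E[\rho(\eta)]-\E[\rho(\eta')]|\le60\epsilon L$. The remaining term in Lemma~\ref{le:sample} is at most $4\epsilon(2L+3L)$. This proves \eqref{eq:80}.

By Lemma~\ref{le:dual}, there is $f$ with $|\rho-J_f|\le80\epsilon L$ on $\cP_{d+1}$. Now let $n$ be arbitrary and $\mu\in\cP_n$. The laws on the support of $\mu$ with mean $m(\mu)$ form a polytope of dimension at most $n-1$. It is defined by nonnegativity and at most $d+1$ linear equations, so its vertices lie in $\cP_{d+1}$. By Carath\'eodory's theorem, $\mu=\sum_{i=1}^nw_i\mu_i$ for some vertices $\mu_i$ and probability weights $w_i$. The means agree, so
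\begin{equation}\label{eq:aff}
J_f(\mu)=\sum_iw_iJ_f(\mu_i).
\end{equation}
Lemma~\ref{le:mix}(i) now yields $|\rho(\mu)-J_f(\mu)|\le\epsilon\ell(n)+80\epsilon L$.

Under (N), we have $J_f\ge-80\epsilon L$ on $\cP_{d+1}$, and hence on $\cP$ by \eqref{eq:aff}. Lemma~\ref{le:env} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:one}]
Put $q=1-p\ge1/2$. Any two laws in $\cP$ can be realized as conditional laws on $A$ and $A^c$. Subtracting two residuals therefore gives
\begin{equation}\label{eq:pq}
|G(pP+qP')-pG(P)-qG(P')|\le2\epsilon
\end{equation}
for all balanced pairs $P,P'$ of mass one. Fix $\mu_0,\mu_1\in\cP$. For $t\in[0,1]$, let $\mu_t=t\mu_1+(1-t)\mu_0$, $\nu_t=t\delta_{m(\mu_1)}+(1-t)\delta_{m(\mu_0)}$, and
\[
h(t)=G(\mu_t,\nu_t)-t\rho(\mu_1)-(1-t)\rho(\mu_0).
\]
This is the residual that we must bound. We have $h(0)=h(1)=0$, and \eqref{eq:pq} gives
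\begin{equation}\label{eq:h}
|h(pt+qu)-ph(t)-qh(u)|\le2\epsilon,\qquad t,u\in[0,1].
\end{equation}

We first show that $h$ is bounded. Given $t\in[0,1]$, let $u=(1/2-pt)/q\in[0,1]$. Apply \eqref{eq:pq} to $P=(\mu_t,\nu_t)$ and $P'=(\nu_u,\nu_u)$. By (N),
\[
pG(\mu_t,\nu_t)\ge\rho(p\mu_t+q\nu_u)-\rho(\nu_{1/2})-2\epsilon\ge-\rho(\nu_{1/2})-2\epsilon.
\]
So $h$ is bounded below. With the same $u$, \eqref{eq:h} gives $ph(t)\le h(1/2)+2\epsilon-q\inf h$, so $h$ is bounded above.

The last step is the usual passage from one weight to all weights; compare \citet{Pa00}. Every point of $[0,1]$ equals $pt+qu$ for some $t\in\{0,1\}$ and $u\in[0,1]$. Hence \eqref{eq:h} implies $\sup|h|\le2\epsilon+q\sup|h|$, that is, $\sup|h|\le2\epsilon/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The implications (ii)$\Rightarrow$(i) and (iv)$\Rightarrow$(iii) follow from the tower property and Jensen's inequality. Under either (i) or (iii), taking $X$ constant gives (C).

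(i)$\Rightarrow$(ii): For a random law $\xi$, Lemma~\ref{le:mix}(iii) with $\epsilon=0$ gives
\begin{equation}\label{eq:total}
\E[\rho(\xi)]=\rho(\E[\xi])-\rho\bigl(\E[\delta_{m(\xi)}]\bigr).
\end{equation}
The right side is the same for matched random laws. Apply Lemma~\ref{le:dual} with $B=0$ and $n=\infty$.

(iii)$\Rightarrow$(iv): Proposition~\ref{pr:one} gives (BD), so $\rho=J_f$ for some $f$. Nonnegativity of $J_f$ on $\cP_2$ is the convexity of $f$.
\end{proof}

\section{Proofs of results in Section~\ref{s:opt}}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Conditions (LI), (C) and (N) are clear. The residual is the mutual information between $X$ and the partition, minus the entropy of $\E[X\mid\G]$. In base $k$, both lie in $[0,1]$ when there are at most $k$ groups. Thus \AD{k,1} holds.

Let $\nu_j$ be uniform on $\{-j/r,j/r\}$ for $1\le j\le r$, and let $\nu=r^{-1}\sum_j\nu_j$. All these laws have mean zero, so $J_f(\nu)=r^{-1}\sum_jJ_f(\nu_j)$. On the other hand, $\rho(\nu)-r^{-1}\sum_j\rho(\nu_j)=\log_kr$. The inequality follows.
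\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
\emph{Step 1: the graph.}
By \citet{Bo88}, for every sufficiently large $d$ there is a simple $4$-regular graph on $\{1,\dots,d\}$ in which every vertex set $U$ with $\#U\le d/2$ is joined to its complement by at least $\frac{11}{25}\#U$ edges. Orient the edges along an Euler circuit, so that every vertex has two outgoing and two incoming edges. Let $\mathcal E$ be the set of the $2d$ oriented edges.

Let $\R^d_0=\{a\in\R^d:\sum_ua_u=0\}$, and define $\nabla:\R_0^d\to\R^{\mathcal E}$ by $(\nabla a)_{(u,v)}=a_u-a_v$. Let $\theta$ be a median of the coordinates of $a\in\R_0^d$. Apply the expansion property to $\{u:a_u>t\}$ for $t>\theta$ and to $\{u:a_u<t\}$ for $t<\theta$. Integrating over $t$ gives $\|\nabla a\|_1\ge\frac{11}{25}\sum_u|a_u-\theta|$. Also $d|\theta|\le\sum_u|a_u-\theta|$, so $\|a\|_1\le2\sum_u|a_u-\theta|$. Therefore
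\begin{equation}\label{eq:poinc}
\|a\|_1\le5\|\nabla a\|_1,\qquad a\in\R^d_0.
\end{equation}

\emph{Step 2: the domain.}
By \eqref{eq:poinc}, the space $Z=\nabla\R_0^d$ has dimension $d-1$. Its elements have coordinate sum zero, because in-degrees equal out-degrees. Let $Q$ be the orthogonal projection of $\R^{\mathcal E}$ with kernel $Z$, let $\Sigma$ be the probability simplex in $\R^{\mathcal E}$, and put $\D=Q\Sigma$. This polytope has dimension $(2d-1)-(d-1)=d$. It is the convex hull of the points $x_e=Q\mathbf 1_e$, where the $\mathbf 1_e$ are the coordinate vectors.

The points $x_e$ are distinct. Otherwise, $\nabla a$ would be supported on two edges for some nonconstant $a$. A superlevel set of $a$, or its complement, would then be a set $U$ with $1\le\#U\le d/2$ and at most two boundary edges. Expansion forces $\#U\le4$. But such a set has at least $\#U(5-\#U)\ge4$ boundary edges in a simple $4$-regular graph, a contradiction.

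Triangulate $\D$ with vertex set $\{x_e:e\in\mathcal E\}$. Extend $s(x_e)=\mathbf 1_e$ affinely over each simplex. The resulting map $s:\D\to\Sigma$ is continuous and satisfies $Qs(x)=x$. For a Borel probability measure $\mu$ on $\D$, the vector $\int s\dd\mu-s(m(\mu))$ belongs to $Z$ and has $\ell^1$ norm at most $2$. Define $a(\mu)\in\R^d_0$ by
\[
\nabla a(\mu)=\int s\dd\mu-s(m(\mu)).
\]
Then $\|a(\mu)\|_1\le10$ by \eqref{eq:poinc}. The right side is a vector of Jensen gaps, so
\begin{equation}\label{eq:a}
a\Bigl(\sum_iw_i\mu_i\Bigr)=\sum_iw_ia(\mu_i)+a\Bigl(\sum_iw_i\delta_{m(\mu_i)}\Bigr).
\end{equation}

\emph{Step 3: the functional.}
Let $\phi(t)=t\log_2|t|$, with $\phi(0)=0$. The functional of \citet{Ri79} on $\R^d_0$ is $R(a)=\sum_u\phi(a_u)$. It satisfies $R(ta)=tR(a)$ for all real $t$, because $\sum_ua_u=0$. We have
\[
|\phi(t+t')-\phi(t)-\phi(t')|\le\max\{|t|,|t'|,|t+t'|\}\le|t|+|t'|.
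\]
Indeed, for $t,t'\ge0$ the left side is $t+t'$ times a binary entropy. The general case follows because $\phi$ is odd and two of the numbers $t,t',-t-t'$ have the same sign. Summing over coordinates and repeatedly halving the index set gives
\begin{equation}\label{eq:ribe}
\Bigl|R\Bigl(\sum_{i=1}^ra^{(i)}\Bigr)-\sum_{i=1}^rR(a^{(i)})\Bigr|\le\lceil\log_2r\rceil\sum_{i=1}^r\|a^{(i)}\|_1.
\end{equation}
Put $\rho_0(\mu)=R(a(\mu))$. It vanishes at point masses. By \eqref{eq:a} and \eqref{eq:ribe}, its residuals with at most $k$ components are bounded by $20\lceil\log_2(k+1)\rceil\le40\log_2k$.

The functional $\rho_0$ is weakly continuous, and hence bounded, on the compact set of Borel probability measures on $\D$. The compact subset $\{\rho_0\le-1\}$ contains no point mass. On that subset, the Jensen gap $V(\mu)=\int\|x-m(\mu)\|_2^2\,\mu(\mathrm dx)$ is therefore bounded away from zero. Choose $\lambda>0$ so that $\rho_0+\lambda V\ge-1$ everywhere. Then
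\[
\rho_1=(\rho_0+\lambda V)^+=\rho_0+\lambda V+\zeta,\qquad\text{where }0\le\zeta\le1.
\]
The residuals of $\rho_1$ with at most $k$ components are bounded by $40\log_2k+2\le42\log_2k$. Hence $\rho=\rho_1/(42\log_2k)$ is continuous and satisfies (LI), (C), (N) and \AD{k,1}.

\emph{Step 4: the obstruction.}
For a vertex $u$, let $\alpha_u$ be uniform on the two points $x_e$ with $e$ leaving $u$. Let $\beta_u$ be uniform on the two points $x_e$ with $e$ entering $u$. Let $c^{(u)}\in\R^d_0$ have coordinate $1-1/d$ at $u$ and $-1/d$ elsewhere. Then
\[
\int s\dd\alpha_u-\int s\dd\beta_u=\tfrac12\nabla c^{(u)}.
\]
Applying $Q$ gives $m(\alpha_u)=m(\beta_u)$, and therefore $a(\alpha_u)-a(\beta_u)=c^{(u)}/2$. By \eqref{eq:ribe} with $r=2$,
\[
\rho_0(\alpha_u)-\rho_0(\beta_u)\ge\tfrac12R(c^{(u)})-20=\tfrac12(1-1/d)\log_2(d-1)-20.
\]
Every edge leaves one vertex and enters one vertex, so $\sum_u\alpha_u=\sum_u\beta_u$. Thus $\alpha_I$ and $\beta_I$ are matched when $I$ is a uniformly chosen vertex. Using \eqref{eq:match} for $J_f$ and for $V$, we obtain
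\[
2\,\err_2(\rho,f)\ge\E[\rho(\alpha_I)]-\E[\rho(\beta_I)]\ge\frac{\frac12(1-1/d)\log_2(d-1)-21}{42\log_2k}.
\]
The ratio of the last expression to $\log_kd$ does not depend on $k$, and it tends to $1/84$ as $d\to\infty$. It is therefore at least $1/100$ for all $d$ beyond an absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Write $K=K(k,n,d)$. The upper bound follows from Theorem~\ref{thm:main}, since $\ell(n)\le1+\log_kn$ and $\ell(d+1)\le1+\log_kd$.

For the lower bound, we first show $K\ge1/3$. On $\D=[0,3]$, let $\rho$ be $0$ at point masses and $1$ at all other laws. Every residual lies in $[-1,1]$. The laws
\[
\mu_1=\tfrac12(\delta_0+\delta_2),\qquad\mu_2=\tfrac12(\delta_1+\delta_3),\qquad\mu_3=\tfrac13(2\delta_0+\delta_3)
\]
satisfy $4J_f(\mu_1)+2J_f(\mu_2)-3J_f(\mu_3)=0$ for every $f$. The same combination of the values of $\rho$ equals $3$. Hence $9\,\err_2(\rho,f)\ge3$.

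Theorem~\ref{thm:lower}(i) with $r=\lfloor n/2\rfloor\ge n/3$ gives $\log_kn\le2K+2$. Theorem~\ref{thm:lower}(ii) gives $\log_kd\le200K+\log_2d_0$ for every $d\ge1$. Together with $1\le3K$, these inequalities bound $1+\log_k(nd)$ by an absolute multiple of $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ball}]
Here $k=2$. Splitting the support of a law into halves and using induction shows that
\begin{equation}\label{eq:halves}
\err_n(\rho,f)\le\bigl(\err_2(\rho,f)+\epsilon\bigr)\ell(n)
\end{equation}
whenever $\err_2(\rho,f)$ is finite. Let $B$ be the supremum of $|\E[\rho(\xi)]-\E[\rho(\xi')]|$ over matched random laws in $\cP_2$. By Lemma~\ref{le:dual} and \eqref{eq:halves}, it suffices to prove $B\le C'\epsilon$ with $C'$ depending only on $T$ and $\gamma$.

Two matched random laws involve finitely many points, so in proving this bound we may assume that the space is finite-dimensional. Then $B<\infty$ by \eqref{eq:80}. Subtracting a Jensen gap from $\rho$ changes neither $B$ nor the hypotheses. By Lemma~\ref{le:dual} and \eqref{eq:halves}, we may thus assume that $|\rho|\le(B+\epsilon)\ell(N)$ on $\cP_N$ for all $N$.

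Fix matched $\xi,\xi'$ in $\cP_2$, and put $c=m(\E[\xi])$. Write each $x\in\D$ as $c+r_xu_x$, where $r_x=\|x-c\|\le2$ and $u_x\in\D$. Define
\[
P_x=(\delta_x+r_x\delta_0,\ \delta_c+r_x\delta_{u_x}),\qquad g(x)=G(P_x).
\]
Let $N\ge2$, let $\nu=\sum_{i=1}^Np_i\delta_{x_i}$ have mean $m$, and put $\bar r=\sum_ip_ir_{x_i}\ge r_m$. The pair
\[
P'=\Bigl((\bar r-r_m)\delta_0+r_m\delta_{u_m},\ \sum_ip_ir_{x_i}\delta_{u_{x_i}}\Bigr)
\]
is balanced with mass $\bar r$, so $|G(P')|\le2\bar r(B+\epsilon)\ell(N)$. With $\tau=\delta_m+r_m\delta_{u_m}$, we have
\[
\sum_{i=1}^Np_iP_{x_i}+(\tau,\tau)=P_m+(\nu,\delta_m)+P',
\]
and both sides have mass at most $6$. Lemma~\ref{le:mix}(ii) yields
\[
|\rho(\nu)-J_g(\nu)|\le12\epsilon\bigl(\ell(N+1)+2\bigr)+2(B+\epsilon)\ell(N)\int\|x-c\|\,\nu(\mathrm dx).
\]
Apply this with $N=2M$ to the random laws $\eta,\eta'$ of Lemma~\ref{le:sample}, and use \eqref{eq:match} and \eqref{eq:type}. Taking the supremum over $\xi,\xi'$ gives
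\[
B\le8\epsilon\ell(2M)+24\epsilon\bigl(\ell(2M+1)+2\bigr)+4T\ell(2M)M^{-\gamma}(B+\epsilon).
\]
Choose $M$, depending only on $T$ and $\gamma$, with $4T\ell(2M)M^{-\gamma}\le1/2$. Since $B$ is finite, the required bound follows.
\end{proof}

\section{Proofs of results in Section~\ref{s:general}}\label{app:general}

\begin{proof}[Proof of Proposition~\ref{pr:finite}]
For every random law, the two sides of \eqref{eq:total} differ by at most $\epsilon$. Lemma~\ref{le:dual} therefore applies with $B=2\epsilon$ and $n=\infty$. Under (N), the resulting generator satisfies $J_f\ge-2\epsilon$, and Lemma~\ref{le:env} gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Proposition~\ref{pr:finite} gives a convex $f$ with $|\rho-J_f|\le4\epsilon$ on $\cP$. Since $\D$ is open, $f$ is continuous and has an affine minorant. After subtracting the minorant, we may assume $f\ge0$.

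Let $\mu$ be an integrable law on $\D$, with mean $m\in\D$. By the integral representation of moment sets \citep[Theorems~2.1 and~3.1]{Wi88}, $\mu$ is a mixture $\int\nu\,\Pi(\mathrm d\nu)$ of finitely supported laws $\nu$ on $\D$, each with mean $m$. An atomless space carries every law on a standard Borel space. Hence it carries a random probability measure $\Xi$ with distribution $\Pi$, together with a random vector $X$ whose conditional law given $\G=\sigma(\Xi)$ is $\Xi$. Then $X$ has law $\mu$ and $\E[X\mid\G]=m$. By the hypothesis, (C) and Tonelli's theorem,
\[
\rho(\mu)\approx_\epsilon\int\rho(\nu)\,\Pi(\mathrm d\nu)\approx_{4\epsilon}\int J_f(\nu)\,\Pi(\mathrm d\nu)=J_f(\mu).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Banerjee et al.(2005)]{BMDG05}
Banerjee, A., Merugu, S., Dhillon, I.~S. and Ghosh, J. (2005). Clustering with Bregman divergences. \emph{Journal of Machine Learning Research}, 6, 1705--1749.

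\bibitem[Bollob\'as(1988)]{Bo88}
Bollob\'as, B. (1988). The isoperimetric number of random regular graphs. \emph{European Journal of Combinatorics}, 9, 241--244.

\bibitem[Cabello S\'anchez et al.(2019)]{CCCFG21}
Cabello S\'anchez, F., Castillo, J.~M.~F., Corr\^ea, W.~H.~G., Ferenczi, V. and Garc\'ia, R. (2019). On the $\mathrm{Ext}^2$-problem for Hilbert spaces. arXiv:1908.06529.

\bibitem[Chodrow(2026)]{Ch26}
Chodrow, P.~S. (2026). Measuring diversity and segregation with convex functions. arXiv:2610.02446.

\bibitem[Hu and Wang(2026)]{HW26}
Hu, L. and Wang, R. (2026). Jensen gaps and the decomposition principle. arXiv:2610.33786.

\bibitem[Hyers and Ulam(1952)]{HU52}
Hyers, D.~H. and Ulam, S.~M. (1952). Approximately convex functions. \emph{Proceedings of the American Mathematical Society}, 3, 821--828.

\bibitem[Kalton(1978)]{Ka78}
Kalton, N.~J. (1978). The three space problem for locally bounded $F$-spaces. \emph{Compositio Mathematica}, 37, 243--276.

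\bibitem[Laczkovich(1999)]{La99}
Laczkovich, M. (1999). The local stability of convexity, affinity and of the Jensen equation. \emph{Aequationes Mathematicae}, 58, 135--142.

\bibitem[Olbry\'s(2021)]{Ol21}
Olbry\'s, A. (2021). Characterization of $t$-affine differences and related forms. \emph{Aequationes Mathematicae}, 95. doi:10.1007/s00010-021-00800-2.

\bibitem[P\'ales(2000)]{Pa00}
P\'ales, Zs. (2000). Bernstein--Doetsch-type results for general functional inequalities. \emph{Rocznik Naukowo-Dydaktyczny, Prace Matematyczne}, 17, 197--206.

\bibitem[Ribe(1979)]{Ri79}
Ribe, M. (1979). Examples for the nonlocally convex three space problem. \emph{Proceedings of the American Mathematical Society}, 73, 351--355.

\bibitem[Shorrocks(1980)]{Sh80}
Shorrocks, A.~F. (1980). The class of additively decomposable inequality measures. \emph{Econometrica}, 48, 613--625.

\bibitem[Sz\'ekelyhidi(1995)]{Sz95}
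Sz\'ekelyhidi, L. (1995). Stability properties of functional equations in several variables. \emph{Publicationes Mathematicae Debrecen}, 47, 95--100.

\bibitem[Winkler(1988)]{Wi88}
Winkler, G. (1988). Extreme points of moment sets. \emph{Mathematics of Operations Research}, 13, 581--587.

\bibitem[Zhong(2020)]{Zh20}
Zhong, W. (2020). The indirect cost of information. arXiv:1809.00697.

\end{thebibliography}

\end{document}
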